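\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Mk}{\mathrm{Mk}}

\title{Optimal performance guarantees for minimizing nonsupermodular nonsubmodular functions on two matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the minimization of an increasing set function with submodularity ratio $\gamma>0$ and curvature $\alpha<1$ over the common bases of two matroids on $n$ elements. Linear surrogates attain the ratio $1/(\gamma(1-\alpha))$ when values are measured from the empty set, and $\gamma(1-\alpha)$ when they are measured from the full set. We prove that improving either ratio by a constant is NP-hard, even for two partition matroids. For fixed $\gamma<1$ and $\alpha$, we also determine the price of an improvement by a small constant $\varepsilon$: for large $n$, $2^{n^{\Theta(\varepsilon)}}$ value queries are necessary and sufficient. The upper bound comes from a deterministic recursive greedy algorithm. For supermodular costs on the paths of an acyclic digraph, we find the optimal ratio exactly for every query budget $2^{n^\delta}$ with $0<\delta<1$ and $1/\delta$ not an integer.
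\end{abstract}

\section{Introduction}

Objectives in task allocation and actuator placement are often neither submodular nor supermodular. Their distance from these two properties is measured by the submodularity ratio $\gamma$ and the curvature $\alpha$, and parameters of this kind underlie many performance guarantees~\cite{bian,svw,fu}. Karaca, Tihanyi and Kamgarpour~\cite{ktk} minimize such an objective over the bases of one matroid. They prove the ratio $1/(\gamma(1-\alpha))$ for the forward greedy algorithm, with the empty set as the reference. For the reverse greedy algorithm, with the full set as the reference, they prove $(1-\alpha)/(1+(1-\gamma)(1-\alpha))$. They leave tightness open.

Small changes in their applications introduce a second matroid. This happens when each robot must take exactly one task, or when the controlled network is not strongly connected. Our first goal is to find the best guarantees that polynomial-time algorithms can give in this setting. Our second goal is to find how much computation it takes to do better.

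Earlier work in this direction treats submodular objectives. Iyer, Jegelka and Bilmes~\cite{ijb} give curvature-dependent algorithms and oracle lower bounds for minimizing them over paths and matchings. Chekuri, Rohwedder, Singer, Vondr\'ak and Zenklusen~\cite{crsvz} relate submodular maximization over common bases to submodular orienteering. The latter has a quasi-polynomial logarithmic approximation by the recursive greedy algorithm of Chekuri and P\'al~\cite{cp}. We know of no tight result for common bases when $\gamma<1$ and $\alpha>0$.

We make three contributions.
\begin{itemize}
\item Theorems~\ref{thm:fwd} and~\ref{thm:rev} show that, for $\gamma<1$, the ratios $1/(\gamma(1-\alpha))$ and $\gamma(1-\alpha)$ can be improved by $\Omega(1/h)$ in time $n^{O(hn^{1/h})}$ on any two matroids.
\item Theorem~\ref{thm:hard} shows that this trade-off is optimal up to constant factors in $h$, and that any constant improvement is NP-hard. Thus the forward guarantee of~\cite{ktk} is exactly the polynomial-time threshold for two matroids. For $\gamma<1$, the reverse guarantee of~\cite{ktk} does not extend to two matroids unless $\mathrm P=\mathrm{NP}$.
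\item Theorem~\ref{thm:paths} gives the exact constants for supermodular minimization and submodular maximization over paths in acyclic digraphs.
\end{itemize}

Our algorithm uses the recursion of~\cite{cp} inside an exchange graph, following the connection made in~\cite{crsvz}. The difficulty is to extract a feasible improving exchange from a profitable closed walk. Without submodularity, a profitable set need not have any profitable piece. We resolve this with a stack that removes shortcuts while the walk is being built, so that each element is tested against the sets with which it can later be exchanged.

Section~\ref{sec:prelim} fixes the notation and the problem. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:comp} compares the guarantees.

\section{Preliminaries}\label{sec:prelim}

\subsection{Properties of set functions and common bases}

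Let $V$ be a ground set with $n\ge2$ elements, and let $f:2^V\to\R$ be increasing. Subtracting a constant, we assume $f(\emptyset)=0$. We write $S+j$ for $S\cup\{j\}$, $\rho_j(S)=f(S+j)-f(S)$, and $w(S)=\sum_{j\in S}w_j$ for a vector $w$. Throughout, $\gamma\in(0,1]$ and $\alpha\in[0,1)$ are known constants, and
\[
\beta=1-\alpha .
\]

\begin{definition}
The class $\mathcal C(\gamma,\alpha)$ consists of the increasing functions with submodularity ratio at least $\gamma$ and curvature at most $\alpha$, that is,
\begin{equation}\label{eq:class}
\beta\rho_j(S)\le\rho_j(R)\le\rho_j(S)/\gamma\qquad\text{for all }S\subseteq R\subseteq V,\ j\notin R .
\end{equation}
\end{definition}

Let $\hat f(X)=f(V)-f(V\setminus X)$, with discrete derivatives $\hat\rho_j$. As in~\cite[Proposition 2]{ktk}, taking complements shows that \eqref{eq:class} is equivalent to
\begin{equation}\label{eq:dual}
\gamma\hat\rho_j(S)\le\hat\rho_j(R)\le\hat\rho_j(S)/\beta\qquad\text{for all }S\subseteq R\subseteq V,\ j\notin R .
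\end{equation}
With $w_j=\rho_j(\emptyset)$ and $\hat w_j=\hat\rho_j(\emptyset)$, telescoping gives
\begin{equation}\label{eq:lin}
\beta w(S)\le f(S)\le w(S)/\gamma,\qquad \gamma\hat w(X)\le\hat f(X)\le\hat w(X)/\beta .
\end{equation}

Let $\mathcal M_1,\mathcal M_2$ be matroids on $V$ that have a common base. The complements of their common bases are the common bases of the two dual matroids.

\begin{definition}
The \emph{exchange graph} of a common base $A$ has vertex set $V$. For $i\in A$ and $j\notin A$, it has an arc $i\to j$ of the \emph{first kind} if $A-i+j$ is a base of $\mathcal M_1$. It has an arc $j\to i$ of the \emph{second kind} if $A-i+j$ is a base of $\mathcal M_2$.
\end{definition}

We use three standard facts~\cite[Chapters 39 and 41]{schrijver}.
\begin{itemize}
\item[(E1)] If $O$ is a common base, the arcs of each kind contain a perfect matching on $A\triangle O$. Hence $A\triangle O$ splits into vertex-disjoint directed cycles.
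\item[(E2)] If the arcs of each kind contain exactly one perfect matching on a set $K$, then $A\triangle K$ is a common base.
\item[(E3)] A linear function can be optimized over the common bases in polynomial time.
\end{itemize}

\subsection{Problem formulation}\label{sec:problem}

Given a value oracle for $f\in\mathcal C(\gamma,\alpha)$ and independence oracles for the matroids, we study
\begin{equation}\label{eq:problem}
\min\{f(S): S\text{ is a common base of }\mathcal M_1\text{ and }\mathcal M_2\}.
\end{equation}
Let $S^*$ be optimal. A solution $S$ has \emph{forward ratio} $\varrho$ if $f(S)\le\varrho f(S^*)$. It has \emph{reverse ratio} $\varrho$ if $f(V)-f(S)\ge\varrho\,(f(V)-f(S^*))$. These are the two measures of~\cite{ktk}. The second is the usual ratio for maximizing $\hat f$ over the common bases of the duals. Three examples follow.

$\bullet$ One-to-one allocations of tasks to robots are the perfect matchings of a bipartite graph. They are the common bases of two partition matroids, and so are their complements.

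$\bullet$ Source--sink paths in an acyclic digraph can be encoded as perfect matchings. Create a vertex $v^+$ for each node other than the sink, and $v^-$ for each node other than the source. An arc $(u,v)$ becomes the edge $u^+v^-$. Each inner node gets an edge $v^+v^-$, which the objective ignores. By acyclicity, perfect matchings correspond exactly to paths.

$\bullet$ A set of actuated nodes makes a network structurally controllable if and only if it reaches all nodes and the other nodes can be assigned distinct in-neighbors~\cite{lin}. This condition can encode the perfect matchings of a bipartite graph with $N$ vertices on each side, none of them isolated. Take its edges and its right vertices as nodes. Join the edges at each left vertex in a directed cycle, and add an arc from the predecessor of each edge to the right endpoint of that edge. With $N$ actuators, each cycle must get exactly one. This frees one predecessor per cycle, so the actuated edges must form a perfect matching.

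The following elementary bound is our baseline. Surrogate arguments of this type appear in~\cite{ijb,svw}.

\begin{proposition}\label{prop:lin}
Forward ratio $1/(\gamma\beta)$ and reverse ratio $\gamma\beta$ are each attainable in polynomial time with $n+1$ value queries.
\end{proposition}
\begin{proof}
Use (E3). If $S$ minimizes $w$, then \eqref{eq:lin} gives $f(S)\le w(S^*)/\gamma\le f(S^*)/(\gamma\beta)$. If $V\setminus S$ maximizes $\hat w$, then $\hat f(V\setminus S)\ge\gamma\hat w(V\setminus S^*)\ge\gamma\beta\hat f(V\setminus S^*)$.
\end{proof}

\section{Recursive greedy exchange}\label{sec:alg}

\subsection{The algorithm and the forward performance guarantee}

One algorithm serves both measures. It minimizes $a(A)-r(A)$ over common bases, where $a\in\R^V$ and the set function $r$ satisfy, for some $c\in\R_+^V$,
\[
|a_j|\le c_j,\qquad r(\emptyset)=0,\qquad 0\le r(S+j)-r(S)\le c_j .
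\]
Its parameters are $\tau\in(0,1/2]$, $\mu>0$ and an integer $h\ge1$. Put
\[
\kappa=\tau/2,\qquad \zeta=\kappa\tau/(h+1),\qquad b=\lceil n^{1/h}\rceil .
\]
An element $j$ is \emph{useful at} $C$ if $j\notin C$ and $r(C+j)-r(C)\ge2\tau c_j$.

The algorithm keeps a common base $A$ and a subset $T\subseteq A$ with $r(T)\ge\tau c(T)$. It decreases the potential
\[
\Psi(A,T)=a(A)-\kappa\big(r(T)-\tau c(T)\big).
\]
Set $\lambda_j=a_j$ for $j\notin A$, $\lambda_j=-a_j$ for $j\in A\setminus T$, and $\lambda_j=-a_j+\kappa c_j$ for $j\in T$. The \emph{length} $\ell_j$ is the multiple of $\mu$ in $[\lambda_j+\mu,\lambda_j+2\mu)$. The length $\ell(W)$ of a walk is the sum over its vertices, with repetitions. Let $\mathcal L$ be the set of multiples of $\mu$ with absolute value at most $\sum_j|\ell_j|$.

\paragraph{Scanning a walk.}
A walk in the exchange graph is read into a stack $x_1,\dots,x_m$, which is initially empty. Some entries are marked. An entry $x$ has \emph{weight} $\ell_x-\kappa\tau c_x$ if it is marked, and $\ell_x$ otherwise. Let $\Omega_i$ be the total weight of $x_1,\dots,x_i$, with $\Omega_0=0$. The next vertex $y$ is processed as follows.
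\begin{itemize}
\item[(S1)] If $y$ is on the stack, delete it and all entries above it. Otherwise, if the stack is nonempty, consider the entries $x_i$ that have an arc to $y$. Choose one with the smallest $\Omega_i$, breaking ties by the smallest $i$, and delete all entries above it.
\item[(S2)] Let $x_1,\dots,x_m$ be the remaining entries, and let $Y_i$ be the set of marked ones among $x_i,\dots,x_m$. Push $y$. Mark it if $y\notin A$ and $y$ is useful at $T\cup Y_i$ for every $i=1,\dots,m+1$.
\item[(S3)] Now write $y=x_m$. If there is an arc $x_m\to x_i$ with $\Omega_m<\Omega_{i-1}$, take the largest such $i$ and \emph{report} $K=\{x_i,\dots,x_m\}$.
\end{itemize}
For a scanned walk $W$, let $\Mk(W)$ be the set of vertices that were ever marked. Let $g(W)$ be the sum of $c_y$ over all steps at which a vertex $y$ was marked.

\paragraph{Extending a walk.}
The routine $\Ext_k(W,v,B)$ either fails or extends the nonempty walk $W$ to a walk that ends at $v$ and has length $\ell(W)+B$.
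\begin{itemize}
\item For $k=0$, it checks whether $W$ itself, or $W$ followed by $v$, is such a walk. If so, it scans and returns that walk.
\item For $k\ge1$, it tries all $(v_1,B_1),\dots,(v_b,B_b)\in V\times\mathcal L$ with $v_b=v$ and $\sum_iB_i=B$. For each choice it sets $W_0=W$ and $W_i=\Ext_{k-1}(W_{i-1},v_i,B_i)$. Among the choices for which no call fails, it returns a walk $W_b$ with the largest $g(W_b)$.
\end{itemize}

\begin{algorithm}[Recursive greedy exchange]\label{alg}
Start with any common base $A$ and $T=\emptyset$.
\begin{enumerate}
\item While some $j\in A$ is useful at $T$, add $j$ to $T$.
\item Run $\Ext_h((u),v,B)$ for all $u\in A$, $v\in V$ and $B\in\mathcal L$, stopping at the first report. If there is no report, return $A$.
\item Let $K$ be the reported set and $Y$ its marked entries. Replace $(A,T)$ by $(A\triangle K,(T\setminus K)\cup Y)$. If now $r(T)<\tau c(T)$, set $T=\emptyset$. Go to Step 1.
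\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:fwd}
Let $\gamma<1$ and $1\le h\le n$. With suitable inputs, Algorithm~\ref{alg} solves \eqref{eq:problem} in $n^{O(hn^{1/h})}$ operations with forward ratio
\[
\frac1{\gamma(1-\alpha)}-\frac{(1-\gamma)^3}{128\,\gamma\,(h+1)} .
\]
\end{theorem}

The proof rests on three lemmas, which treat the scan, the recursion and the output in turn.

\begin{lemma}\label{lem:scan}
(i) If a scan reports $K$ with marked entries $Y$, then $A\triangle K$ is a common base and $\Psi(A\triangle K,(T\setminus K)\cup Y)\le\Psi(A,T)-\mu$.

(ii) If $W$ is scanned without a report and its last vertex has an arc to its first vertex, then $\ell(W)\ge\kappa\tau g(W)$.
\end{lemma}
\begin{proof}
After each step, the stack is a simple directed path from the first vertex read to the last. Define the \emph{slack} of an arc $x_i\to x_k$ as $\Omega_i-\Omega_{k-1}$. It is zero if $k=i+1$. Until a report occurs,
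\begin{equation}\label{eq:slack}
\text{the slack is positive if }k>i+1,\qquad\text{and nonnegative if }k<i .
\end{equation}
To see this, note that deleting top entries changes no remaining slack. If $y$ was on the stack, the arcs into $y$ from below get their old slacks back. If it was not, the choice in (S1) gives the first property for those arcs. The arcs out of $y$ are checked in (S3).

(i) The entries $x_i,\dots,x_m$ of $K$ form a directed cycle. By \eqref{eq:slack} and the choice of $i$, the closing arc $x_m\to x_i$ is the only arc inside $K$ with negative slack. Fix one kind of arc. The cycle arcs of this kind form a perfect matching $P$ on $K$. Let $P'$ be any perfect matching on $K$ of the same kind. It has the same tails and the same heads as $P$. Hence it has the same total slack, and the same sum of the differences between head index and tail index.

If the closing arc is of this kind, the total slack is negative, so $P'$ also contains that arc. In this case remove it from both matchings. The remaining arcs of $P'$ have nonnegative slacks that sum to zero. By \eqref{eq:slack}, each of their index differences is at most $1$. Since these differences average $1$, they all equal $1$. Thus $P'=P$, and (E2) applies.

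By (S2), each element of $Y$ is useful at the union of $T$ and the earlier elements of $Y$. Adding $Y$ to $T$ therefore raises $r-\tau c$ by at least $\tau c(Y)$. Removing $T\cap K$ afterwards lowers it by at most $c(T\cap K)$. So $\Psi$ changes by at most
\[
\lambda(K)-\kappa\tau c(Y)\le\Omega_m-\Omega_{i-1}-\mu<-\mu .
\]

(ii) Step (S1) never raises the total weight of the stack. If $y=x_k$, this follows from the nonnegative slack of $x_m\to x_k$. Otherwise it holds because $x_m$ is one of the candidates. The final weight is therefore at most $\ell(W)-\kappa\tau g(W)$. It also equals the slack of the arc from the last vertex to the first, which is nonnegative.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $X$ be a sequence of at most $b^k$ distinct vertices such that $WX$ is a walk ending at $v$. If no report occurs, then $\Ext_k(W,v,\ell(X))$ returns a walk $W'$. Moreover, there is a set $Z$ with
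\[
c(Z)\le(k+1)\big(g(W')-g(W)\big)
\]
such that each vertex of $X$ outside $A$ fails to be useful at some subset of $T\cup\Mk(W)\cup Z$.
\end{lemma}
\begin{proof}
Let $k=0$. If $X=(v)$ and $v$ gets marked, take $Z=\{v\}$, noting that $v$ is not useful at $\{v\}$. Otherwise $Z=\emptyset$ works, by (S2).

Let $k\ge1$. Cut $X$ into consecutive, possibly empty, pieces $X_1,\dots,X_b$ of at most $b^{k-1}$ vertices. The routine tries the choice in which $v_i$ is the last vertex of $WX_1\cdots X_i$ and $B_i=\ell(X_i)$. By induction, this choice yields walks $W_i$ and sets $Z_i$ for the pieces. Put
\[
Z=\big(\Mk(W_b)\setminus\Mk(W)\big)\cup Z_1\cup\dots\cup Z_b .
\]
Then $\Mk(W_{i-1})\cup Z_i\subseteq\Mk(W)\cup Z$ for all $i$, which gives the last assertion. Telescoping gives $c(Z)\le(1+k)(g(W_b)-g(W))$. Finally, $g(W')\ge g(W_b)$.
\end{proof}

\begin{lemma}\label{lem:out}
If $c(V)/\mu$ is polynomial in $n$, then Algorithm~\ref{alg} uses $n^{O(bh)}$ operations. Let $A$ be its output. For every common base $O$ there is a set $Z$ such that
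\begin{itemize}
\item[(a)] $a(A)-r(A)\le a(O)-\zeta c(Z)+2n\mu$;
\item[(b)] each $o\in O\setminus Z$ satisfies $r(C+o)-r(C)<2\tau c_o$ for some $C\subseteq Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Step 1 and the reset in Step 3 do not increase $\Psi$, and $|\Psi|\le2c(V)$. By Lemma~\ref{lem:scan}(i), there are at most $4c(V)/\mu$ exchanges. The set $\mathcal L$ has polynomial size, and Step 2 takes $(n|\mathcal L|)^{O(bh)}$ operations.

Consider the final pair $(A,T)$. By (E1), split $A\triangle O$ into directed cycles $K_i$. Write $K_i$ as a vertex $u\in A$ followed by a sequence $X$, and apply Lemma~\ref{lem:rec} with $W=(u)$ and $k=h$. Since $u$ is not marked, we get a walk $W'$ and a set $Z_i$ with $c(Z_i)\le(h+1)g(W')$. The walk has the same first vertex, last vertex and length as $uX$. Lemma~\ref{lem:scan}(ii) thus gives $\ell(K_i)\ge\zeta c(Z_i)$.

Put $Z=T\cup\bigcup_iZ_i$. Summing over the cycles,
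\[
\zeta c(Z)\le\zeta c(T)+\ell(A\triangle O)\le a(O)-a(A)+(\kappa+\zeta)c(T)+2n\mu .
\]
This proves (a), because $(\kappa+\zeta)c(T)\le\tau c(T)\le r(T)\le r(A)$. Statement (b) follows from Lemma~\ref{lem:rec} when $o\notin A$, and from Step 1 with $C=T$ when $o\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fwd}]
Let $O=S^*$. Proposition~\ref{prop:lin} gives a solution of value $U$ with $\gamma\beta U\le f(O)\le U$. If $U=0$, that solution is optimal. Otherwise delete all elements with $w_j>U$. None of them lies in $O$, since $f$ is increasing. Run the algorithm with
\[
a=c=w/\gamma,\qquad r=c-f,\qquad \tau=\frac{1-\gamma}4,\qquad \mu=\frac{\beta(1-\gamma)\zeta U}{8n}.
\]
The assumptions on $r$ hold by \eqref{eq:class}, and $c(V)/\mu$ is polynomial in $n$.

Let $\eta=(1+\gamma)/2$. By (b), each $o\in O\setminus Z$ has $\rho_o(C)>\eta c_o$ for some $C\subseteq Z$. By \eqref{eq:class}, its derivative is at least $\beta\eta c_o$ at every superset of $Z$ that does not contain $o$. Hence
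\[
\beta\eta\,c(O\setminus Z)\le f(O\cup Z)\le f(O)+c(Z\setminus O).
\]
As $\beta\eta\le1$, this gives $c(Z)\ge\beta\eta\,c(O)-f(O)$. Now (a) and $c(O)\le f(O)/(\gamma\beta)$ yield
\[
f(A)\le(1-\zeta\beta\eta)c(O)+\zeta f(O)+2n\mu
\le\Big(\frac1{\gamma\beta}-\frac{\zeta(1-\gamma)}{2\gamma}+\frac{\zeta(1-\gamma)}{4\gamma}\Big)f(O).
\]
It remains to substitute $\zeta=(1-\gamma)^2/(32(h+1))$.
\end{proof}

\subsection{The reverse performance guarantee}

\begin{theorem}\label{thm:rev}
Let $\gamma<1$ and $1\le h\le n$. With suitable inputs, Algorithm~\ref{alg} applied to the dual matroids solves \eqref{eq:problem} in $n^{O(hn^{1/h})}$ operations with reverse ratio
\[
\gamma(1-\alpha)+\frac{\gamma(1-\alpha)^2(1-\gamma)^3}{128\,(h+1)} .
\]
\end{theorem}
\begin{proof}
Let $O=V\setminus S^*$. Using (E3), delete the elements that lie in no common base of the duals. The remaining ones have $\hat w_j\le\hat f(O)$. Proposition~\ref{prop:lin} gives a value $U$ with $\gamma\beta\hat f(O)\le U\le\hat f(O)$, and we may assume $U>0$. Take
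\[
a=-\gamma\hat w,\quad c=\hat w/\beta,\quad r=\hat f-\gamma\hat w,\quad \tau=\frac{\beta(1-\gamma)}4,\quad \mu=\frac{\gamma(1-\gamma)\zeta U}{8n}.
\]
By \eqref{eq:dual}, the assumptions of Lemma~\ref{lem:out} hold.

With $\eta=(1+\gamma)/2$ as before, (b) says that each $o\in O\setminus Z$ has $\hat\rho_o(C)<\eta\hat w_o$ for some $C\subseteq Z$. By \eqref{eq:dual} and \eqref{eq:lin},
\[
\hat f(O)\le\hat f(O\cup Z)\le c(Z)+\eta\,\hat w(O)/\beta .
\]
Weaken $\zeta$ to $\gamma\zeta$ in (a). Since $\zeta\le\beta$ and $\hat w(O)\ge\beta\hat f(O)$, we obtain
\[
\hat f(A)\ge\gamma\Big(1-\frac{\zeta\eta}\beta\Big)\hat w(O)+\gamma\zeta\hat f(O)-2n\mu
\ge\Big(\gamma\beta+\frac{\gamma\zeta(1-\gamma)}4\Big)\hat f(O).
\]
Here $\zeta=\beta^2(1-\gamma)^2/(32(h+1))$. The complement of $A$ in the original ground set is the required solution.
\end{proof}

For $h=\lceil\log_2n\rceil$, the two theorems improve Proposition~\ref{prop:lin} by $\Omega(1/\log n)$ in time $n^{O(\log n)}$.

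\section{Tightness of the performance guarantees}\label{sec:hard}

\subsection{Two matroids}

Define
\[
p_0=1,\qquad p_{h+1}=1-e^{-p_h}.
\]
The inequality $1-e^{-x}\le2x/(2+x)$ for $x\ge0$ gives $1/p_{h+1}\ge1/p_h+1/2$. Hence $p_h\le2/(h+2)$.

\begin{theorem}\label{thm:hard}
Fix $\gamma$, $\alpha$, an integer $h\ge0$ and $\varepsilon>0$. Suppose that an algorithm guarantees, on all instances of \eqref{eq:problem} with two partition matroids,
\[
\text{forward ratio }\ \frac{1-(1-\gamma)p_h}{\gamma(1-\alpha)}-\varepsilon,
\qquad\text{or reverse ratio }\ (1-\alpha)\big(\gamma+(1-\gamma)p_h\big)+\varepsilon .
\]
\begin{itemize}
\item[(i)] It makes $2^{\Omega(n^{1/(h+1)})}$ value queries in the worst case on at most $n$ elements. This holds even if it is randomized and the guarantee is in expectation.
\item[(ii)] Let $\gamma$ and $\alpha$ be rational. If it runs in deterministic polynomial time when $f$ is given by a formula in $+,-,\times,\min,\max$ with rational constants, then $\mathrm P=\mathrm{NP}$.
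\end{itemize}
\end{theorem}

The proof nests $h$ coverage-type gadgets to force the factor $\gamma$. One more gadget, of a different type, forces the factor $\beta$, and the chain rule makes the two factors multiply. Nesting hard instances is an idea of Halperin and Krauthgamer~\cite{hk}. The individual gadgets adapt the hidden-set functions of~\cite{msv,sf} and the partition systems of Feige~\cite{feige}.

Fix a small $\theta>0$ and integers $b,q\ge2$. For $x\in\R_+^{[b]\times[q]}$, let $s(x)=\frac1b\sum_{i,j}x_{ij}$. A Lipschitz function of $x$ is \emph{admissible} if it vanishes at $0$ and its right partial derivatives exist, lie in $[0,1/b]$, and are nonincreasing in every coordinate. A \emph{gadget} is a pair $(\Phi,M)$ of admissible functions with $\Phi\le1$. A \emph{transversal} $J$ contains one pair $(i,j)$ for each $i\in[b]$.
\begin{itemize}
\item A gadget is \emph{planted} if some transversal $J$ has $\Phi(t1_J)\ge t-\theta$ and $M(t1_J)\le\theta$ for all $t\in[0,1]$.
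\item A gadget is \emph{flat} if $\Phi(x)\le1-e^{-t}+\theta$ and $M(x)\ge s(x)-\theta$ whenever $x\le t1_J$ for a transversal $J$ and $t\in[0,1]$.
\end{itemize}

Let $G_0$ be a single arc. Let $G_k$ consist of $b$ bundles in series, each made of $q$ parallel copies of $G_{k-1}$. It has $(bq)^k$ arcs, and each of its source--sink paths has $b^k$ arcs. For an arc set $S$, let $S_{ij}$ be its part in copy $j$ of bundle $i$. Give each copy of each $G_k$ with $k\ge1$ its own gadget, and define
\[
\phi_0(S)=|S|,\qquad \phi_k(S)=\Phi\big((\phi_{k-1}(S_{ij}))_{i,j}\big).
\]
On $G_{h+1}$, use the outermost gadget to define two separate objectives:
\begin{align*}
f(S)&=\beta s(x)+\alpha M(x), & x_{ij}&=b^{-h}|S_{ij}|-(1-\gamma)\phi_h(S_{ij}),\\
\hat f(S)&=s(y)-\alpha M(y), & y_{ij}&=\gamma b^{-h}|S_{ij}|+(1-\gamma)\phi_h(S_{ij}).
\end{align*}

\begin{lemma}\label{lem:nest}
Each $\phi_k$ is increasing and submodular, with derivatives at most $b^{-k}$. The functions $f$ and $\hat f$ are increasing, satisfy \eqref{eq:class} and \eqref{eq:dual} respectively, and take values in $[0,1]$ on paths. If all gadgets are planted, some path has
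\[
f\le\gamma\beta+(h+1)\theta,\qquad \hat f\ge1-(h+1)\theta .
\]
If all gadgets are flat, every path has
\[
f\ge1-(1-\gamma)p_h-(h+1)\theta,\qquad \hat f\le\beta\big(\gamma+(1-\gamma)p_h\big)+(h+1)\theta .
\]
\end{lemma}
\begin{proof}
Adding an arc moves the argument of an outer function along a segment parallel to one axis. The resulting derivative is the inner derivative times the average partial derivative of the outer function on that segment. When $S$ grows, both endpoints of the segment move up coordinatewise. For an admissible outer function, the average therefore does not increase. This proves the claim on $\phi_k$ by induction.

For $f$, the inner factor is nondecreasing in $S$ and lies in $[\gamma b^{-h},b^{-h}]$. The outer factor is nonincreasing and lies in $[\beta/b,1/b]$. So the product can rise by a factor of at most $1/\gamma$, and it can fall to no less than $\beta$ times its value. This is \eqref{eq:class}. For $\hat f$, the ranges are the same and both monotonicities are reversed, which gives \eqref{eq:dual}. All derivatives are at most $b^{-h-1}$, so paths have value at most $1$.

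Suppose that all gadgets are planted. The path that follows the planted transversals has $\phi_k\ge1-k\theta$ in each copy of $G_k$ that it uses. Its vectors $x$ and $y$ are at most $1_J$. They satisfy $s(x)\le\gamma+h\theta$ and $s(y)\ge1-h\theta$, and $M\le\theta$ at both.

Suppose that all gadgets are flat. Since $1-e^{-t}$ is $1$-Lipschitz, every path of $G_k$ has $\phi_k\le p_k+k\theta$. On a path of $G_{h+1}$, flatness of $M$ gives $f\ge s(x)-\theta$ and $\hat f\le\beta s(y)+\theta$. The stated bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Encode the paths of $G_{h+1}$ as perfect matchings, as in Section~\ref{sec:problem}. This uses at most $2(bq)^{h+1}$ elements. For the forward ratio, minimize $f$ over these matchings. For the reverse ratio, minimize $S\mapsto\hat f(V)-\hat f(V\setminus S)$ over their complements. We take $\theta\le e^{-3}$ sufficiently small in terms of $\gamma,\alpha,h,\varepsilon$.

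(i) Let $L=\ln(1/\theta)$ and $q=\lceil2L/\theta\rceil$. Let $\chi(u)=e^{-u}$ for $u\le\theta$, and $\chi(u)=e^{-\theta}(1+\theta-u)_+$ for $u>\theta$. This function is convex and nonincreasing, and $0\le\chi(u)\le e^{-u}$. For a transversal $J$, put $u=\frac1b\sum_{(i,j)\in J}x_{ij}$ and $v=s(x)-u$. Define
\begin{align*}
\Phi_J&=\min\{1-e^{-v}\chi(u),\,1-\theta\}, & M_J&=\min\{v+\min(u,\theta),\,1\},\\
\bar\Phi&=\min\{1-e^{-s(x)},\,1-\theta\}, & \bar M&=\min\{s(x),\,1\}.
\end{align*}
The right partial derivatives of $1-e^{-v}\chi(u)$ are $e^{-v}\chi(u)/b$ and $-e^{-v}\chi'(u)/b$. They are nonincreasing and lie in $[0,1/b]$. Truncation at a positive constant preserves admissibility, so $\Phi_J$ is admissible, and so are the other three functions. The gadget $(\Phi_J,M_J)$ is planted, because $1-\chi(t)\ge e^{-\theta}t\ge t-\theta$ on $[0,1]$. The \emph{reference} gadget $(\bar\Phi,\bar M)$ is flat.

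The two gadgets agree at every $x$ with
\begin{equation}\label{eq:typ}
u\le s(x)/q+\theta/2 .
\end{equation}
Indeed, if $s(x)\le L$, then $u\le\theta$ and the formulas coincide. If $s(x)>L$, then $e^{-v}\chi(u)\le\theta$ and $v\ge1$, so all four functions equal their caps.

Choose all transversals independently and uniformly. Fix an arc set, and compute the input of every gadget using reference gadgets throughout. These inputs do not depend on the transversals, and their entries lie in $[0,q^h]$. By Hoeffding's inequality, \eqref{eq:typ} fails at a given gadget with probability at most $\exp(-b\theta^2/(2q^{2h}))$. If it holds at all gadgets, induction on the level shows that the planted and reference objectives agree on the set. There are polynomially many gadgets, so they agree with probability $1-2^{-\Omega(b)}$.

Fix the coins of an algorithm that makes at most $Q$ queries, and run it on the reference objective. With probability $1-(Q+1)2^{-\Omega(b)}$, all answers and the value of its output are the same for the planted objective. If this probability were at least $1-\theta$, the expected value of the output would be within $\theta$ of the flat bounds of Lemma~\ref{lem:nest}. The optimum always satisfies the planted bounds. For small $\theta$, this contradicts the guarantee. Hence $Q=2^{\Omega(b)}$, and we may take $b=\Theta(n^{1/(h+1)})$.

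(ii) We use the hardness of label cover~\cite{raz,feige}. An instance is a biregular bipartite graph with left side $[b]$ and a map $\pi_e:[q]\to[q']$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. For every $\sigma>0$ there are constants $q,q'$ for which the following two cases are NP-hard to distinguish: some labeling satisfies all edges, or every labeling satisfies at most a fraction $\sigma$.

Take $d=\lceil2/\theta\rceil$ and $\sigma=d^{-3}$. Draw a uniform right vertex and $d$ independent uniform edges $e_1,\dots,e_d$ at it, with left endpoints $i_1,\dots,i_d$. Also draw a uniform map $\xi:[q']\to[d]$. Put $z_{lk}=\sum_{j:\pi_{e_l}(j)=k}x_{i_lj}$ and
\[
\Phi(x)=1-\E\prod_{l=1}^d\Big(1-\sum_{k:\xi(k)=l}z_{lk}\Big)_+,\qquad
M(x)=\frac1d\,\E\sum_{k=1}^{q'}\min\Big\{1,\sum_{l=1}^dz_{lk}\Big\}.
\]
By the product rule, all right partial derivatives are sums of products of nonnegative nonincreasing functions. They are at most $1/b$, because each $i_l$ is uniform on $[b]$ and $\Pr[\xi(k)=l]=1/d$. So $(\Phi,M)$ is a gadget.

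A transversal $J$ is a labeling of the left side. It gives $d$ projected labels along $e_1,\dots,e_d$. If it comes from a satisfying labeling, these labels coincide. Then $\Phi(t1_J)=t$ and $M(t1_J)\le1/d$, so the gadget is planted.

In the second case, fix any $J$. Two given projected labels agree with probability at most $\sigma$. Otherwise, labeling each right vertex along a random incident edge would satisfy more than a fraction $\sigma$ in expectation. Hence all $d$ labels are distinct with probability at least $1-1/d$. Let $x\le t1_J$. When the labels are distinct, the factors in $\Phi$ are independent over $\xi$, and their expected product is at least $(1-t/d)^d\ge e^{-t}-1/d$. In the same event, no term of $M$ is truncated. Thus $\Phi(x)\le1-e^{-t}+2/d$ and $M(x)\ge s(x)-1/d$, so the gadget is flat.

Use this gadget everywhere. As $d,q,q',h$ are constants, the formulas for $f$ and $\hat f$ have polynomial size. By Lemma~\ref{lem:nest}, the value of the output of the algorithm distinguishes the two cases.
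\end{proof}

For $\gamma=1$, the forward query bound is of the type found in~\cite{ijb}. Bai and Bilmes~\cite{bb} prove a one-parameter query bound for supermodular maximization, which corresponds to the reverse ratio at $\gamma=1$. Theorem~\ref{thm:hard} shows that both losses occur in full on the same instance. Together with Section~\ref{sec:alg}, it gives our main conclusion.

\begin{corollary}\label{cor:main}
Fix $\gamma$ and $\alpha$. Consider attaining forward ratio $1/(\gamma(1-\alpha))-\varepsilon$, or reverse ratio $\gamma(1-\alpha)+\varepsilon$, in problem \eqref{eq:problem}.
\begin{itemize}
\item[(i)] Each task takes polynomial time for $\varepsilon=0$, and is NP-hard for every constant $\varepsilon>0$.
\item[(ii)] If $\gamma<1$, there are $C_1,C_2>0$, depending only on $\gamma$ and $\alpha$, with the following property. For every sufficiently small constant $\varepsilon>0$ and all large $n$, each task requires $2^{n^{C_1\varepsilon}}$ queries and can be done deterministically in $2^{n^{C_2\varepsilon}}$ operations.
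\item[(iii)] If $\gamma=1$, each task requires $2^{\Omega(n)}$ queries for every constant $\varepsilon>0$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are Proposition~\ref{prop:lin} and Theorems~\ref{thm:fwd} and~\ref{thm:rev} with $h=\Theta(1/\varepsilon)$. For the lower bounds, apply Theorem~\ref{thm:hard} with $\varepsilon/2$ and $h=\lceil4/(\gamma\beta\varepsilon)\rceil$, or with $h=0$ if $\gamma=1$. For irrational parameters in (i), use nearby rationals $\gamma'\ge\gamma$ and $\alpha'\le\alpha$.
\end{proof}

\subsection{Exact guarantees on paths}

On paths, the numbers $p_h$ are exact when the objective is supermodular or submodular.

\begin{theorem}\label{thm:paths}
Let $h\ge1$ and $1/(h+1)<\delta<1/h$. Consider the source--sink paths of acyclic digraphs with $n$ arcs, and algorithms that make at most $2^{n^\delta}$ value queries. As $n\to\infty$,
\begin{itemize}
\item[(i)] the optimal forward ratio for minimizing $f\in\mathcal C(\gamma,0)$ tends to $p_h+(1-p_h)/\gamma$;
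\item[(ii)] the optimal ratio for maximizing an increasing submodular function $\psi$ with $\psi(\emptyset)=0$ tends to $p_h$.
\end{itemize}
Both limits are approached by deterministic algorithms with $2^{O(n^{1/(h+1)}\log n)}$ operations.
\end{theorem}
\begin{proof}
For the impossibility statements, repeat the proof of Theorem~\ref{thm:hard}(i) on $G_h$, with the objectives $b^{-h}|S|-(1-\gamma)\phi_h(S)$ and $\phi_h(S)$. The planted path has $\phi_h\ge1-h\theta$. In the reference instance, every path has $\phi_h\le p_h+h\theta$. So a constant improvement on either ratio takes $2^{\Omega(n^{1/h})}$ queries.

For the algorithm, we run a discretized continuous greedy algorithm~\cite{ccpv} at each level of the recursion of~\cite{cp}. Give the arcs nonnegative integer lengths. Let $b=\lceil n^{1/(h+1)}\rceil$, fix an integer $L$, and put
\[
\tilde p_0=1,\qquad \tilde p_k=1-(1+\tilde p_{k-1}/L)^{-L}.
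\]
Then $\tilde p_h\to p_h$ as $L\to\infty$. The routine of level $k$ receives a function $\psi$ as in (ii), two nodes and a length $B$. It must return a path of length $B$ between the nodes with value at least $\tilde p_k\psi(O)$, for every such path $O$ that has at most $b^{k+1}$ arcs.

Level $0$ enumerates the paths. Level $k\ge1$ tries all endpoints and lengths for $b$ consecutive, possibly empty, pieces $O_1,\dots,O_b$ of at most $b^k$ arcs each, and keeps the best result. Consider the correct choice. Let $t_1,\dots,t_b$ be independent and uniform on $[L]$. For the pairs $(t,i)\in[L]\times[b]$ in lexicographic order, we select a path $P_{t,i}$ for piece $i$. At any stage, let $R$ be the union of the selected paths $P_{t',i'}$ with $t_{i'}=t'$. Let $R^{-i}$ be the same union without piece $i$. The path $P_{t,i}$ is found by level $k-1$ applied to
\[
\psi_{t,i}(X)=\E\big[\psi(R^{-i}\cup X)-\psi(R^{-i})\big].
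\]

Since $R^{-i}$ is independent of $t_i$, this selection raises $\E\psi(R)$ by exactly $\psi_{t,i}(P_{t,i})/L$. Let $R_t$ be the set $R$ after round $t$, and let $F_t=\E\psi(R_t)$. Monotonicity and submodularity give
\[
F_t-F_{t-1}\ge\frac{\tilde p_{k-1}}L\sum_{i=1}^b\E\big[\psi(R_t\cup O_i)-\psi(R_t)\big]\ge\frac{\tilde p_{k-1}}L\big(\psi(O)-F_t\big).
\]
Hence $F_L\ge\tilde p_k\psi(O)$. Every outcome of $R_L$ is a path of length $B$, and we take the best one. Each expectation is computed exactly from its $L^b$ outcomes. For fixed $h,L$ and polynomial $B$, the total cost is $n^{O(b)}$. Taking all lengths zero proves (ii).

For (i), the function $\psi=w/\gamma-f$ is increasing and submodular. Let $O$ be an optimal path, and let $U$ be the minimum of $w$ over paths. Then $U\le w(O)\le f(O)\le U/\gamma$. If $U=0$, a minimizer of $w$ is optimal. Otherwise use the lengths $\lceil nw_j/(\varepsilon U)\rceil$, and try every $B\le n+n/(\gamma\varepsilon)$. When $B$ is the length of $O$, the returned path $P$ has $w(P)\le(1+\varepsilon)w(O)$. Therefore
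\[
f(P)\le\frac{(1+\varepsilon)w(O)}\gamma-\tilde p_h\Big(\frac{w(O)}\gamma-f(O)\Big)\le\Big(\tilde p_h+\frac{1+\varepsilon-\tilde p_h}\gamma\Big)f(O).\qedhere
\]
\end{proof}

The optimal ratio is thus a step function of $\delta$. For maximization, its first values are $p_1=1-1/e$, $p_2\approx0.469$ and $p_3\approx0.374$.

\section{Comparison of the performance guarantees}\label{sec:comp}

The table compares our results with the greedy guarantees of~\cite{ktk}, for fixed $\gamma<1$ and $\beta=1-\alpha$.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Forward ratio & Reverse ratio\\
\midrule
One matroid, greedy~\cite{ktk} & $1/(\gamma\beta)$ & $\beta/(1+(1-\gamma)\beta)$\\
Two matroids, optimal with polynomially many queries & $1/(\gamma\beta)$ & $\gamma\beta$\\
Two matroids, optimal with $2^{n^\delta}$ queries, $\delta$ small & $1/(\gamma\beta)-\Theta(\delta)$ & $\gamma\beta+\Theta(\delta)$\\
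\bottomrule
\end{tabular}
\end{center}

The two directions respond differently to the second matroid. The forward guarantee survives and becomes optimal. The reverse guarantee is lost, since $\gamma(1+(1-\gamma)\beta)\le\gamma(2-\gamma)<1$. For example, with $\alpha=0$ and $\gamma\to0$, the reverse greedy ratio tends to $1/2$, while the threshold for two matroids tends to $0$.

The second matroid is also essential for the forward lower bound. If $\mathcal M_2$ is uniform, all arcs of the second kind are present, so $A\triangle O$ splits into cycles with two vertices. Lemma~\ref{lem:out} then holds with $b=h=1$, and Theorem~\ref{thm:fwd} beats $1/(\gamma\beta)$ by a constant in polynomial time.

We have not determined the constants in the last row of the table. In particular, it is open whether the exact values of Theorem~\ref{thm:paths} extend from paths to common bases, and what replaces them when $\gamma<1$ and $\alpha>0$ hold together.

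\begin{thebibliography}{99}
\bibitem{bian} A.~A. Bian, J.~M. Buhmann, A.~Krause and S.~Tschiatschek, ``Guarantees for greedy maximization of non-submodular functions with applications,'' \emph{ICML}, 2017.
\bibitem{svw} M.~Sviridenko, J.~Vondr\'ak and J.~Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Math. Oper. Res.}, vol.~42, 2017.
\bibitem{fu} S.~Fu, Y.~Qiao, D.~Tao, Z.~Wan and Q.~Zhang, ``Poisson exchange beyond submodularity: Effective approximation algorithms for offline and online subset selection over matroids,'' arXiv:2609.24569, 2026.
\bibitem{ktk} O.~Karaca, D.~Tihanyi and M.~Kamgarpour, ``Performance guarantees of forward and reverse greedy algorithms for minimizing nonsupermodular nonsubmodular functions on a matroid,'' arXiv:2103.01135, 2021.
\bibitem{ijb} R.~Iyer, S.~Jegelka and J.~Bilmes, ``Curvature and optimal algorithms for learning and minimizing submodular functions,'' \emph{NIPS}, 2013.
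\bibitem{crsvz} C.~Chekuri, L.~Rohwedder, N.~Singer, J.~Vondr\'ak and R.~Zenklusen, ``Submodular maximization over bipartite perfect matchings and matroid intersection bases,'' arXiv:2609.21696, 2026.
\bibitem{cp} C.~Chekuri and M.~P\'al, ``A recursive greedy algorithm for walks in directed graphs,'' \emph{FOCS}, 2005.
\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, 1974.
\bibitem{hk} E.~Halperin and R.~Krauthgamer, ``Polylogarithmic inapproximability,'' \emph{STOC}, 2003.
\bibitem{msv} V.~Mirrokni, M.~Schapira and J.~Vondr\'ak, ``Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions,'' \emph{EC}, 2008.
\bibitem{sf} Z.~Svitkina and L.~Fleischer, ``Submodular approximation: Sampling-based algorithms and lower bounds,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
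\bibitem{feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\bibitem{bb} W.~Bai and J.~Bilmes, ``Greed is still good: Maximizing monotone submodular+supermodular (BP) functions,'' \emph{ICML}, 2018.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\end{thebibliography}

\end{document}
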